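# THE MINIMAX COST OF OUTLIERS IN A STATIONARY GAUSSIAN LOCATION MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mean of a stationary Gaussian series is to be estimated from $n$ observations, any $k\le n/4$ of which may have been altered after inspection of the sample. The spectral density $f$ and the bound $k$ are known, loss is squared error, and all estimators compete.

For every $f$, the minimax risk is bounded below by a trimmed form of Kolmogorov's interpolation formula. When $f$ is $|1-e^{i\lambda}|^{2\alpha}$ times a positive continuous function, the order of the risk is determined for all $n$ and $k$ and every $\alpha>-1/2$, except for a logarithmic gap at $\alpha=1/2$. For $\alpha>1/2$ the optimal error is of order $(k/n)^{\alpha+1/2}$, below the classical barrier $k/n$.

Exact asymptotic constants are obtained in three settings. The first two have Gaussian errors and $1\ll k\ll\sqrt n$. They concern the excess risk when $f$ is positive and Lipschitz, and the whole risk when $0<\alpha<1/2$ and the outliers dominate. The third concerns errors of any shape that are dominated in convex order by a Gaussian series with positive continuous $f$, with $\sqrt n\lesssim k\ll n$. One number governs all three: the largest error made in interpolating the average of a finite set of missing observations. A windowed one-step estimator comes arbitrarily close to each constant.

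## I. INTRODUCTION

Robust estimation theory asks how much precision must be given up when a few observations cannot be trusted. For independent normal data the answer goes back to Huber (1964). A fraction $\varepsilon$ of gross errors causes an unavoidable error of order $\varepsilon$ standard deviations, and estimators that truncate each residual achieve this order.

Serial dependence changes the problem in two ways. It alters the variance of an estimator, and it allows an observation to be checked against its neighbors.

The first effect has received most of the attention. Gastwirth and Rubin (1975), Portnoy (1977), and Beran (1991) study robust location estimators under dependence. Andrews (1988) finds the best weighted M-estimator over shrinking neighborhoods of a stationary Gaussian model, and his computations show it to be almost a Huber estimator. These estimators transform one observation at a time, so they cannot exploit the second effect. Künsch (1984) and Martin and Yohai (1986) develop influence functions for procedures that use several observations at once. Methods of detecting and cleaning outliers also rely on neighboring values (Fox, 1972; Martin and Thomson, 1982; Bruce and Martin, 1989).

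This paper measures what the second effect is worth when no restriction is placed on the estimator. The model is

$$Y_j=\theta+U_j+A_j,\qquad j=1,\dots,n,\tag{1}$$

where $\{U_j\}$ is stationary and Gaussian with spectral density $f$, and at most $k$ of the $A_j$ are nonzero. There are three sets of results.

1. For every $f$, the root minimax risk is at least a constant times $(k/n)(\int 1/f)^{-1/2}$. Any set of frequencies of normalized measure $k/(8n)$ may be deleted from the integral.

2. For fractional spectral densities, including those of all stationary ARFIMA models with invertible ARMA part, the rates fall into three regimes. The order $k/n$ is correct for the outlier term under long and short memory. It acquires a logarithm under moderate antipersistence when $k\ll\sqrt n$. It is replaced by a higher power of $k/n$ under strong antipersistence. The boundary between the last two regimes is settled only up to a logarithmic factor.

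3. In the three settings listed in the abstract, the cost of outliers has an exact constant, determined by

$$\gamma=\sup_B\ \mathrm{sd}\Big(\frac1{|B|}\sum_{i\in B}U_i\ \Big|\ U_j,\ j\notin B\Big).$$

Two of these settings cover every stationary invertible ARMA model. The maximizing set $B$ describes the most harmful pattern of outliers.

The closest results known to us are the following. The order $k\{\log(1+n/k^2)\}^{1/2}$ arises in estimating the sum of a sparse vector in white noise (Cai and Low, 2004; Collier, Comminges, and Tsybakov, 2017). The order $\varepsilon\{\log(1/\varepsilon)\}^{1/2}$ is known for independent sub-Gaussian errors; see Lugosi and Mendelson (2021). Hall and Jin (2010) show that $\int1/f$ determines the detection boundary for randomly placed sparse signals in stationary noise. Liu et al. (2021) show that dependence among the coordinates of iid vectors protects against corrupted entries. None of these works gives the minimax risk in (1).

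Section II defines the problem. Section III states the theorems and describes the estimator. Section IV evaluates $\gamma$ in standard models, and Section V concludes. Proofs are in the Appendix (Section VI).

## II. STATEMENT OF THE PROBLEM

**2.1.** Let $\mu$ be Lebesgue measure on $[-\pi,\pi]$, normalized to have mass one. The process $\{U_j:j\in\mathbb Z\}$ is centered and Gaussian, with $EU_0U_j=\int e^{ij\lambda}f\,d\mu$ and $EU_0^2>0$. Write $U=(U_1,\dots,U_n)'$, let $\Sigma$ be its covariance matrix, and let $\mathbf 1$ denote a vector of ones.

**2.2.** The vector $A$ in (1) has at most $k$ nonzero entries. Its joint distribution with $U$ is otherwise arbitrary. Throughout, $1\le k\le n/4$.

**Comment:** The choice $k\approx t\sqrt n$ corresponds to the gross error interpretation of Andrews's neighborhoods of radius $t/\sqrt n$. His neighborhoods are defined through univariate and bivariate distributions, so the two models are not identical.

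**2.3.** The following assumption is used where indicated.

**ASSUMPTION F($\alpha$):** $f(\lambda)=|1-e^{i\lambda}|^{2\alpha}f^*(\lambda)$, where $\alpha>-1/2$ and $f^*$ is positive and continuous.

**Comment:** The usual memory parameter is $d=-\alpha$. Stationary invertible ARMA models satisfy F(0), and their first differences satisfy F(1).

Let $\sigma_n^2=(\mathbf 1'\Sigma^{-1}\mathbf 1)^{-1}$. This is the variance of the best linear unbiased estimator, and it is the minimax risk without outliers. Under F($\alpha$), $\sigma_n\asymp n^{-\alpha-1/2}$ (Adenstedt, 1974).

**2.4.** A random vector $V$ is *dominated* by $U$ if $E\Psi(V)\le E\Psi(U)$ for every convex function $\Psi$.

**Comment:** A dominated vector need not be Gaussian, symmetric, or stationary. The class contains all mixtures of centered Gaussian laws with covariance at most $\Sigma$. After multiplication by a universal constant, every centered vector that is sub-Gaussian relative to $\Sigma$ belongs to it (van Handel, 2025).

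**2.5.** For a nonempty finite set $B\subset\mathbb Z$, put

$$v(B)=\mathrm{Var}\Big(\sum_{i\in B}U_i\ \Big|\ U_j,\ j\in\mathbb Z\setminus B\Big),\qquad \gamma=\sup_B\frac{\sqrt{v(B)}}{|B|}.\tag{2}$$

We call $\gamma$ the *interpolation constant*. Kolmogorov's formula for a single missing value gives the first of the inequalities

$$\Big(\int f^{-1}d\mu\Big)^{-1}\le\gamma^2\le\int f\,d\mu .$$

**2.6.** The problem is to evaluate

$$R_{n,k}=\inf_T\ \sup_{\theta,A}\ E\{T(Y)-\theta\}^2,$$

where $\theta\in\mathbb R$ and $T$ ranges over all estimators, which may depend on $f$ and $k$. Let $\bar R_{n,k}$ be the same quantity when the supremum also extends over all error vectors dominated by $U$.

## III. THEORETICAL RESULTS

### A. Arbitrary Spectral Densities

**THEOREM 1:** For every $f$, $n$, and $k$, and every Borel set $E$ with $\mu(E)\le k/(8n)$,

$$\frac1{3000}\Big(\frac kn\Big)^2\Big(\int_{E^c}\frac{d\mu}f\Big)^{-1}\le R_{n,k}\le C\,\sigma^2_{\lfloor n/(4k)\rfloor},$$

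where $C$ is a universal constant.

**Comment:** Deleting $E$ makes the lower bound informative even when missing values can be interpolated without error. If $f>0$ almost everywhere, it shows that no estimator is consistent in mean square under a fixed positive fraction of outliers.

### B. Rates for Fractional Spectral Densities

**THEOREM 2:** Under F($\alpha$), for all $n$ and $1\le k\le n/4$,

$$\sqrt{R_{n,k}}\asymp\begin{cases}n^{-\alpha-1/2}+\dfrac kn, & -\tfrac12<\alpha\le0,\\[2mm] n^{-\alpha-1/2}+\dfrac kn\sqrt{\log\Big(e+\dfrac n{k^2}\Big)}, & 0<\alpha<\tfrac12,\\[2mm] \Big(\dfrac kn\Big)^{\alpha+1/2}, & \alpha>\tfrac12.\end{cases}$$

For $\alpha=1/2$, $\sqrt{R_{n,k}}$ lies between constant multiples of $(k/n)\{\log(n/k)\}^{-1/2}$ and $k/n$. All constants depend only on $f$.

**Comments:** (i) The limit of an equally weighted M-estimator with a fixed monotone $\psi$ function depends only on the univariate distribution of the data. By Huber (1964), its maximum asymptotic bias at contamination level $\varepsilon$ is at least of order $\varepsilon$. For $\alpha>1/2$ the optimum is $\varepsilon^{\alpha+1/2}$. For an MA(1) process with first autocorrelation $-1/2$, it is $\varepsilon^{3/2}$.

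(ii) For $\alpha>1/2$ the optimal order is attained by computing the best linear estimator in each of $4k$ blocks and taking a trimmed mean of the results.

### C. Exact Constants

Limits are taken as $n\to\infty$, with $k$ depending on $n$.

**THEOREM 3:** Suppose $k\to\infty$ and $k=o(\sqrt n)$.

(a) If $f$ is positive and Lipschitz, then

$$\sqrt{R_{n,k}}-\sigma_n\ \sim\ \sqrt{\frac2\pi}\cdot2\gamma\,\frac kn\sqrt{\log\frac n{k^2}}.$$

(b) Let F($\alpha$) hold with $0<\alpha<1/2$, and put

$$b_n=2\gamma\,\frac kn\sqrt{2\log\frac n{k^2}}.$$

Then $\liminf\sqrt{R_{n,k}}/b_n\ge1$. If also $\sigma_n=o(b_n)$, then $\sqrt{R_{n,k}}\sim b_n$.

**THEOREM 4:** Suppose F(0) holds, $k=o(n)$, and $\sqrt n=O(k)$. Then

$$\sqrt{\bar R_{n,k}}\ \sim\ 2\gamma\,\frac kn\sqrt{2\log\frac nk}.$$

**Comments:** (i) Theorem 4 allows outliers together with departures from normality, stationarity, and the Gaussian form of dependence. It includes $k\approx t\sqrt n$ for every $t>0$.

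(ii) Theorem 3(a) is a second-order statement, since $\sigma_n$ is the leading term. Theorems 3(b) and 4 are first-order statements.

(iii) In the lower bounds, nearly all outliers occur in translates of a set $B$ that almost attains the supremum in (2).

### D. The Estimator

Fix $\delta\in(0,1/10)$. For an integer $\ell\ge1$, let $I=\{i:|i|<\ell\}$ and $\tau_i=(1-|i|/\ell)_+$. For $z\in\mathbb R^I$, put $\|z\|_I^2=z'\Sigma_I^{-1}z$, where $\Sigma_I$ is the covariance matrix of $(U_i)_{i\in I}$.

**LEMMA 1:** If $f$ is bounded, there exist $\ell$ and an odd Lipschitz function $\psi:\mathbb R^I\to\mathbb R$ such that

(a) $\psi(z)=\tau'z$ whenever $\|z\|_I\le1$;

(b) an arbitrary change in $z_i$ alone changes $\psi(z)$ by at most $2(\gamma\tau_i+2\delta)$.

Let $N=\lfloor n/\ell\rfloor-1$ and $Y^{(b)}=(Y_{b\ell+i})_{i\in I}$ for $b=1,\dots,N$. Take weights $\omega_b$ that sum to one and are proportional to $\min\{M,b,N+1-b\}$. Here $M=1$ if $\alpha=0$, and $M=\lceil\delta N\rceil$ if $\alpha>0$. Let $T_0$ be the mean that remains after the $\lfloor n/3\rfloor$ largest and the $\lfloor n/3\rfloor$ smallest observations are removed. Define

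$$T=T_0+\frac x\ell\sum_{b=1}^N\omega_b\,\psi\Big(\frac{Y^{(b)}-T_0\mathbf 1}x\Big),\qquad x^2=\frac{2\log(1/p)}{1-\delta}.\tag{3}$$

The tuning constant is $p=k/(e\sqrt n)$ for Theorem 3(a), $p=k^2/(en)$ for Theorem 3(b), and $p=k/n$ for Theorem 4. In each case $T$ attains the stated constant up to a factor that tends to one as $\delta\to0$.

**Comment:** With $\ell=1$ and Huber's $\psi$ function, (3) is a one-step Huber estimator. In general it is linear on every window that is plausible under the Gaussian model, and its sensitivity to an observation is proportional to $\gamma$. The function $\psi$ is a Lipschitz extension. Such extensions are used for a similar purpose in differential privacy (Kasiviswanathan et al., 2013).

## IV. NUMERICAL RESULTS

Consider an AR(1) process with unit variance and parameter $\rho$. By the Markov property, separate runs of missing values are conditionally independent. It therefore suffices to take $B$ to be a single run of length $m$. Conditioning on its two neighbors gives

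$$\gamma^2=\max_{m\ge1}\ \frac{1+\rho}{(1-\rho)m^2}\Big[m-\frac{2\rho(1-\rho^m)}{(1-\rho)(1+\rho^{m+1})}\Big].$$

*Table 1.* The Interpolation Constant for AR(1) Errors with Unit Variance

| $\rho$ | −0.9 | −0.5 | 0 | 0.3 | 0.5 | 0.7 | 0.9 | $\to1$ |
|---|---|---|---|---|---|---|---|---|
| $\gamma^2$ | 0.105 | 0.600 | 1 | 0.835 | 0.600 | 0.346 | 0.284 | 0.265 |
| maximizing $m$ | 1 | 1 | 1 | 1 | 1 | 5 | 27 | $\to\infty$ |

In the setting of Theorem 4, $\gamma^2$ is the limiting ratio of the minimax risk to its value at $\rho=0$. Thus $\rho=0.7$ reduces the risk by almost two thirds. Isolated outliers are the most harmful at moderate correlations, and patches become so at high correlations.

For $f=|1-e^{i\lambda}|^{2\alpha}$ with $0<\alpha<1/2$, a single point attains the supremum in (2), and

$$\gamma^2/\mathrm{Var}(U_0)=\pi\alpha\cot(\pi\alpha).\tag{4}$$

This ratio is $0.967$, $0.785$, and $0.408$ at $\alpha=0.1$, $0.25$, and $0.4$. It tends to zero as $\alpha\to1/2$, where the rate in Theorem 2 changes.

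## V. CONCLUSION

In the models studied here, the cost of outliers is governed by how well the series can be interpolated. A trimmed interpolation error bounds the risk from below for every spectral density. The interpolation constant $\gamma$ gives the exact asymptotic cost in Theorems 3 and 4. Under strong antipersistence, dependence changes the order of the cost.

Several questions remain open. Theorem 2 leaves a logarithmic gap at $\alpha=1/2$. For exactly Gaussian errors, exact constants are obtained only when $k=o(\sqrt n)$. Adaptation to unknown $f$ and $k$ is not treated.

## VI. APPENDIX

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and TV for total variation distance. The standard normal density is $\varphi$. Constants $C$ may depend on $f$ and $\delta$, but not on $n$ or $k$. Constants in $O(\delta)$ terms depend at most on $f$.

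We use two standard inequalities for a Gaussian vector $V$ with covariance matrix $\Omega$ and a Lipschitz function $\Psi$:

$$\mathrm{Var}\,\Psi(V)\le\|\Omega\|\,E|\nabla\Psi(V)|^2,\qquad\|\Psi(V)-E\Psi(V)\|_4\le C\|\Omega\|^{1/2}\mathrm{Lip}(\Psi).\tag{A.1}$$

For a finitely supported sequence $c$, let $\hat c(\lambda)=\sum c_je^{ij\lambda}$, and let $S^jc$ be its translate by $j$. When $1/f$ is integrable, put

$$\langle c,c'\rangle_f=\int\hat c\,\overline{\hat c'}f^{-1}d\mu .$$

In that case there are centered Gaussian variables $H(c)$, linear in $c$, with $EH(c)U_j=c_j$ and $EH(c)H(c')=\langle c,c'\rangle_f$. The classical interpolation formula (see Rozanov, 1967) states that $\sqrt{v(B)}$ is the maximum of $\sum a_i$ over sequences $a$ supported on $B$ with $\|a\|_f=1$. Given $\delta$, we may therefore fix $a$ and $B$ with

$$\operatorname{supp}a\subset B,\qquad\|a\|_f=1,\qquad y_0:=\sum a_i\ge(1-\delta)\gamma|B|.\tag{A.2}$$

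Suppose that vectors $v_j$ supported in $\{1,\dots,n\}$ have an $f$-Gram matrix of norm at most $K$. Bessel's inequality, applied to the $H(v_j)$, gives

$$\sum_jv_jv_j'\preceq K\Sigma.\tag{A.3}$$

In particular, $c'\Sigma^{-1}c\le\|c\|_f^2$. The translates $S^{jL}v$ have a Toeplitz Gram matrix with symbol $L^{-1}\sum_{r=0}^{L-1}g((\lambda+2\pi r)/L)$, where $g=|\hat v|^2/f$. If $g$ is continuous, the symbol tends uniformly to $\|v\|_f^2$. So (A.3) holds for these translates with any $K>\|v\|_f^2$, once $L$ is large.

**LEMMA A-1:** Let $Y=-\beta\mathbf 1+V+A$ and $Y^*=\beta\mathbf 1+V^*+A^*$, where $V$ and $V^*$ are admissible error vectors. Suppose the probabilities that $A$ and $A^*$ have more than $k$ nonzero entries sum to $p_0$. Then the minimax risk is at least $\beta^2\{1-p_0-\mathrm{TV}(Y,Y^*)\}$.

In particular, if $V^*-V+2\beta\mathbf 1$ has at most $2k$ nonzero entries with probability $p_1$ under some coupling, the minimax risk is at least $\beta^2p_1$.

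**PROOF:** Replace $A$ or $A^*$ by zero when it has too many nonzero entries. Then integrate $(T+\beta)^2+(T-\beta)^2\ge2\beta^2$ against the minimum of the two laws. For the last assertion, divide the nonzero entries between $A$ and $-A^*$. □

**LEMMA A-2:** Let $V\in\mathbb R^N$, and alter at most $k\le N/4$ entries. Let $\tilde T$ be the mean of the altered vector after trimming $m=\lfloor N/3\rfloor$ entries from each end. Then $|\tilde T|\le(12/N)^{1/2}|V|$. If $V$ is centered Gaussian with covariance matrix $\Omega$ and common variance $s^2$, then

$$\|\tilde T\|_4\le C\{(\|\Omega\|/N)^{1/2}+sk/N\}$$

for a universal constant $C$.

**PROOF:** The $i$th altered order statistic lies between $V_{(i-k)}$ and $V_{(i+k)}$. Since $m-k+1>N/12$, every original order statistic involved has absolute value at most $(12/N)^{1/2}|V|$. This proves the first claim. It also shows that the alteration changes the trimmed mean by at most $(6k/N)(12/N)^{1/2}|V|$. The unaltered trimmed mean is odd and $(3/N)^{1/2}$-Lipschitz, so (A.1) completes the proof. □

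### Proof of Theorem 1

For the upper bound, apply Lemma A-2 to the errors of the best linear estimators in $4k$ disjoint blocks of length $\lfloor n/(4k)\rfloor$. At most $k$ blocks are affected, and $\|\Omega\|\le Ns^2$.

For the lower bound, assume $J=\int_{E^c}f^{-1}d\mu<\infty$. For $B\subset\{1,\dots,n\}$, let $C_B$ be the conditional covariance matrix of $U$ given its entries outside $B$. Then $C_B\preceq\Sigma$, $C_B$ increases with $B$, and $C_B$ vanishes outside $B\times B$.

*Step 1: if $|B|=k$, then $\operatorname{tr}C_B\ge k/(32J)$.* Write the residual of $U_i$, $i\in B$, as $u_i'U$. The matrix $W$ with columns $u_i$ has the identity as its submatrix of rows in $B$. For $s\in[0,1]$, let $\lambda_j=2\pi(j+s)/n$ modulo $2\pi$, $j=1,\dots,n$. Then

$$\operatorname{tr}C_B=\int_0^1t(s)\,ds,\qquad t(s)=\frac1n\sum_j f(\lambda_j)\sum_{i\in B}|\hat u_i(\lambda_j)|^2.$$

By Markov's inequality, the following both hold on a set of $s$ of measure at least $1/2$:

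$$\#\{j:\lambda_j\in E\}\le k/2,\qquad\frac1n\sum_{\lambda_j\notin E}\frac1{f(\lambda_j)}\le4J.$$

Fix such an $s$. Let $\Phi$ be the unitary matrix $(n^{-1/2}e^{il\lambda_j})_{j,l}$, and let $\Phi_B$ consist of its columns in $B$. Then $\Phi_B^*\Phi W=I_k$. Let $P$ be the diagonal projection onto the rows with $\lambda_j\notin E$. The matrix $\Phi_B^*P\Phi W$ differs from $I_k$ by a matrix of rank at most $k/2$, so its nuclear norm is at least $k/2$. Insert the factors $f(\lambda_j)^{\mp1/2}$ and apply the Cauchy–Schwarz inequality for Hilbert–Schmidt norms. This gives $k^2/4\le4kJ\,t(s)$. Integration over $s$ proves the claim.

*Step 2: the coupling.* We adapt the absorbed Gaussian walk of Lovett and Meka (2015). Put $h^2=1/(32J)$ and $\beta=kh/(8n)$. With $W_t$ now denoting Brownian motion, let

$$X_0=\beta\mathbf 1,\qquad dX_t=C_{B_t}^{1/2}dW_t,\qquad B_t=\{i:0<X_{t,i}<h\}.$$

A coordinate stops when it reaches $0$ or $h$, so the process is constructed in at most $n$ stages. The nonnegative process $\sum_iX_{t,i}(h-X_{t,i})$ starts below $n\beta h$ and has drift $-\operatorname{tr}C_{B_t}$. By Step 1,

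$$P(|B_1|\ge k)\le n\beta h/(kh^2)=1/8.$$

Since $X$ is a nonnegative martingale, the expected number of entries of $X_1$ equal to $h$ is at most $n\beta/h=k/8$. Thus $X_1$ has at most $2k$ nonzero entries with probability at least $3/4$.

A martingale with bounded volatility can be written in terms of two Gaussian vectors; see Song (2026) for this device. With an independent Brownian motion $\tilde W$, put

$$U_\pm=\pm(X_1-\beta\mathbf 1)+\int_0^1(\Sigma-C_{B_t})^{1/2}d\tilde W_t .$$

By Lévy's characterization, both vectors are $N(0,\Sigma)$. Also $U_+-U_-+2\beta\mathbf 1=2X_1$. Lemma A-1 gives $R_{n,k}\ge3\beta^2/4\ge k^2/(3000n^2J)$. □

### Proof of Lemma 1

We first show that, for large $\ell$,

$$|\tau'z|\le\|z\|_I\sum_{i:z_i\ne0}(\gamma\tau_i+\delta)\qquad\text{for all }z\in\mathbb R^I.\tag{A.4}$$

Suppose instead that counterexamples with $\|z\|_I=1$ exist along a sequence $\ell\to\infty$. Since $|z|^2\le\sup f$, their supports $B$ satisfy $\delta|B|<(|B|\sup f)^{1/2}$ and so have bounded size. Pass to a subsequence on which $B$ splits into clusters of fixed shapes whose mutual distances diverge. We may assume that $\tau$ converges on each cluster. Its limit is constant on the cluster.

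A cluster on which $\tau\to0$ contributes $o(1)$ to $\tau'z$. For any other cluster $D$, the distance to the ends of $I$ diverges. Let $u$ be a fixed finitely supported sequence equal to one on $D$, translated along with $D$. Eventually its support lies in $I$ and misses the other clusters. Then

$$\Big|\sum_{i\in D}z_i\Big|=|u'z|\le(u'\Sigma_Iu)^{1/2}.$$

The infimum of the right side over such $u$ is $\sqrt{v(D)}\le\gamma|D|$. Summing over clusters gives $|\tau'z|\le\gamma\sum_B\tau_i+o(1)$, a contradiction.

Now define the metric

$$d(z,y)=\sum_i\min\{2(\gamma\tau_i+2\delta),\ K|z_i-y_i|\},\qquad K\ge1.$$

Suppose $\|z\|_I,\|y\|_I\le1$. Write $z-y=z^1+z^2$, where $z^1$ retains the coordinates at which the first term is the minimum. Then $\|z^1\|_I\le2+C/K$. Apply (A.4) to $z^1$, and use $|\tau'z^2|\le K\sum|z_i^2|$. For large $K$ this yields $|\tau'(z-y)|\le d(z,y)$.

Consequently $\psi_0(z)=\min_{\|y\|_I\le1}\{\tau'y+d(z,y)\}$ equals $\tau'z$ on the unit ball and is 1-Lipschitz for $d$. Take $\psi(z)=\{\psi_0(z)-\psi_0(-z)\}/2$. □

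### Upper Bounds in Theorems 3 and 4

Put $w_i=\ell^{-1}\sum_b\omega_b\tau_{i-b\ell}$, so that $\sum w_i=1$. Let

$$G(z)=\frac1\ell\sum_b\omega_b\{x\psi(z^{(b)}/x)-\tau'z^{(b)}\},\qquad\Delta=T_0-\theta .$$

Each index lies in at most two windows, and its two taper values sum to at most one. For large $n$, $\max_b\omega_b/\ell\le(1+3\delta)/n$. Lemma 1(b) therefore gives

$$|T-\theta|\le|w'U+G(U-\Delta\mathbf 1)|+b^*,\qquad b^*=2(1+3\delta)(\gamma+4\delta)\frac{kx}n.\tag{A.5}$$

The $b$th term of $G$ is odd, is $C/n$-Lipschitz, and vanishes when $\|z^{(b)}\|_I\le x$. The variable $\|U^{(b)}\|_I^2$ is chi-squared with a fixed number of degrees of freedom. Hence $P(\|U^{(b)}\|_I>x)\le Cp$. For any fixed $r$, the same tail bound and (A.1) give

$$\|\Xi_r\|_4\le C(p+n^{-1/2}),\qquad\Xi_r:=\frac1N\sum_b(\|U^{(b)}\|_I+r-x)_+ .\tag{A.6}$$

*Gaussian errors, $k\le\sqrt n$.* We have $EG(U)=0$ and $E|\nabla G(U)|^2\le Cp/n$. Each entry of $E\nabla G(U)$ is at most $Cp/n$ in absolute value. By (A.1) and Gaussian integration by parts,

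$$EG(U)^2\le Cp/n,\qquad|E\{w'U\,G(U)\}|=|w'\Sigma E\nabla G(U)|\le Cp/n.\tag{A.7}$$

Take $r=\|\mathbf 1\|_I+1$. Considering $|\Delta|\le1$ and $|\Delta|>1$ separately gives

$$|G(U-\Delta\mathbf 1)-G(U)|\le C(|\Delta|\,\Xi_r+\Delta^2).$$

Lemma A-2 gives $\|\Delta\|_4\le Cn^{-1/2}$, and both choices of $p$ in Theorem 3 satisfy $p\le k/\sqrt n$. Thus

$$\|T-\theta\|_2\le\big\|\,|w'U+G(U)|+b^*\big\|_2+Ck/n.\tag{A.8}$$

Suppose $0<\alpha<1/2$. Extend $w$ by zero. Then $|w|^2\le C/n$ and $\sum(w_i-w_{i-1})^2\le C/n^3$. Hölder's inequality in the frequency domain gives $\mathrm{Var}(w'U)\le Cn^{-2\alpha-1}$. With $p=k^2/(en)$, we obtain

$$\|T-\theta\|_2\le b^*+C(\sigma_n+k/n)\tag{A.9}$$

for all large $n$ and all $k\le\sqrt n$. Letting $n\to\infty$ and then $\delta\to0$ proves the upper bound in Theorem 3(b).

Suppose next that $f$ is positive and Lipschitz, and let $\bar U$ be the average of $U$. The Fejér means of $f$ and $1/f$ at zero have error $O(\log n/n)$. Since

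$$\|\mathbf 1\|_f^{-2}\le\sigma_n^2\le\mathrm{Var}(\bar U),$$

both $\sigma_n^2$ and $\mathrm{Var}(\bar U)$ equal $f(0)/n+O(\log n/n^2)$. Also $|w-\mathbf 1/n|\le C/n$, so $\mathrm{Var}(w'U)=\sigma_n^2+O(n^{-3/2})$. Square (A.8), and use (A.7) and $b^*=o(\sigma_n)$. The result is

$$E(T-\theta)^2\le\sigma_n^2+\{2\sqrt{2/\pi}+o(1)\}\sigma_nb^*+O(\sigma_nk/n).$$

Since $x\to\infty$, the last term is negligible. This proves the upper bound in Theorem 3(a).

*Dominated errors.* Inequality (A.5) holds with any error vector $V$ in place of $U$. By Lemma A-2, $|\Delta|\le D(V):=(12/n)^{1/2}|V|$. Hence $|T-\theta|\le b^*+\Psi(V)$, where

$$\Psi(z)=|w'z|+\frac CN\sum_b\big(\|z^{(b)}\|_I+\|\mathbf 1\|_I\,D(z)-x\big)_+ .$$

The function $\Psi^2$ is convex, so $\|\Psi(V)\|_2\le\|\Psi(U)\|_2$. Moreover, $D(U)$ has bounded mean and variance $O(1/n)$. By (A.6), $\|\Psi(U)\|_2\le C(p+n^{-1/2})$. With $p=k/n$ this is $o(b^*)$, which proves the upper bound in Theorem 4. □

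### Lower Bound in Theorem 3(a)

Take $a$ from (A.2) and put $s=(1+\delta)^{-1}$. Choose $L$ so large that the translates $a_j=S^{jL}a$ have disjoint supports, and that those contained in $\{1,\dots,n\}$ satisfy $s^2\sum a_ja_j'\preceq\Sigma$.

Let $w_*$ be the weight vector of the best linear unbiased estimator. Then

$$(\min f)\,|w_*-\mathbf 1/n|^2\le\mathrm{Var}(\bar U)-\sigma_n^2=o(1/n).$$

So all but $o(n)$ of the translates satisfy $|w_*'a_j-y_0/n|\le\delta y_0/n$. From these, form $K=\lfloor k/|B|\rfloor$ disjoint groups of a common size $m\asymp n/k$. With $\Pi=I_n-\mathbf 1w_*'$, the errors can be represented as

$$U=\sigma_nZ\mathbf 1+\Pi\Big(s\sum_jh_ja_j+U^\circ\Big).$$

Here $Z$ and the $h_j$ are standard normal, $U^\circ$ is centered Gaussian, and all are independent.

Let $x^2=(1-\delta)\log(n/k^2)$ and $q=P(h_1>x)$. Then $q\sqrt n/k\to\infty$ and $mq\to\infty$. If $Z>0$, choose uniformly in each group one $h_j<-x$, when there is one, and reverse its sign. If $Z<0$, do the same with one $h_j>x$. Call the resulting vector $\tilde h$, and set $A=s\sum(\tilde h_j-h_j)a_j$. At most $k$ entries of $A$ are nonzero.

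Put $\chi=\operatorname{sign}Z$, $Q=|w_*'A|$, and $D=\chi(\sigma_n|Z|+Q)$. Then

$$Y=(\theta+D)\mathbf 1+\Pi\Big(s\sum_j\tilde h_ja_j+U^\circ\Big).$$

Reveal $(\theta+D,\tilde h,U^\circ)$ to the statistician. This is a location experiment, in which the Pitman estimator is minimax (Girshick and Savage, 1951). Hence

$$R_{n,k}\ge E\,\mathrm{Var}(D\mid\tilde h)\ge\sigma_n^2+2\sqrt{2/\pi}\,\sigma_nEQ-2\sigma_n^2E\{E(\chi\mid\tilde h)\}^2-2EQ^2.\tag{A.10}$$

By construction, $EQ\ge\{1-O(\delta)\}2\gamma kx/n$ for large $n$. Also $EQ^2\le C(kx/n)^2=o(\sigma_nkx/n)$.

It remains to bound the information that $\tilde h$ carries about $\chi$. In one group, let $N_+$ and $N_-$ count the entries above $x$ and below $-x$. Given $\chi=1$, the modified group has likelihood ratio

$$\Lambda=1\{N_-=0\}+N_+/(N_-+1)$$

with respect to the standard normal law. Under that law, given $N_++N_-=r$, the count $N_-$ is binomial $(r,1/2)$. Thus $E(N_+-N_--1)^4\le C(r+1)^2$ and $E(N_-+1)^{-4}\le C(r+1)^{-4}$. The Cauchy–Schwarz inequality bounds the conditional mean of $(\Lambda-1)^2$ by $C/(r+1)$. Averaging over $r$, which is binomial $(m,2q)$, gives $E(\Lambda-1)^2\le C/(mq)$. The case $\chi=-1$ is symmetric.

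Now $E\{E(\chi\mid\tilde h)\}^2$ is at most $\int(\sqrt{p_+}-\sqrt{p_-})^2$, where $p_\pm$ are the two conditional densities of $\tilde h$. Squared Hellinger distance is subadditive over independent groups and is bounded by chi-squared divergence. Therefore

$$E\{E(\chi\mid\tilde h)\}^2\le\frac{CK}{mq}\le\frac{Ck^2}{nq}=o(k/\sqrt n).$$

The third term of (A.10) is thus $o(\sigma_nk/n)$. Take square roots and let $\delta\to0$. □

### Lower Bound in Theorem 3(b)

Here the small amount of noise at low frequencies could reveal the skewness of the outliers. The next lemma removes this effect by matching moments, a method familiar from Lepski, Nemirovski, and Spokoiny (1999). Fix an odd integer $P\ge3$ with $2\alpha P/(P-1)<1$.

**LEMMA A-3:** Let $c_0,\dots,c_m$ be supported in $\{1,\dots,L\}$, with $\|c_t\|_f\le\delta$ and sums $y_t$. Let $\nu_t\ge0$ satisfy $\sum_t\nu_ty_t^r=0$ for $r=3,5,\dots,P$. Put $c_{tj}=S^{jL}c_t$ for $0\le j<\lfloor n/L\rfloor$, and

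$$X=\sum_{t,j}(\xi_{tj}-\varepsilon\nu_t)c_{tj},$$

where the $\xi_{tj}$ are Poisson$(\varepsilon\nu_t)$ variables, independent of each other and of $U$. Then

$$\mathrm{TV}(U+zX,\ U-zX)\le C\varepsilon\sqrt n\,e^{\delta^2z^2/2},$$

where $C$ does not depend on $n$, $\varepsilon$, or $z$.

**PROOF:** For $u\in[0,1]$, let $X_u$ be the difference of two independent sums of the form $X$, with intensities multiplied by $u$ and $1-u$. For bounded $g$, differentiation of the Poisson probabilities and the Gaussian shift formula give

$$\frac d{du}Eg(U+zX_u)=E\{g(U+zX_u)\Lambda\},$$

$$\Lambda=2\varepsilon\sum_{t,j}\nu_t\Big[e^{-z^2\|c_t\|_f^2/2}\sinh\{zH(c_{tj})\}-zH(c_{tj})\Big].$$

The distance in question is therefore at most $\|\Lambda\|_2$. A direct calculation gives

$$E\Lambda^2=4\varepsilon^2\sum_{r=3,5,\dots}\frac{z^{2r}}{r!}K_r,\qquad K_r=\sum_{t,j,t',j'}\nu_t\nu_{t'}\langle c_{tj},c_{t'j'}\rangle_f^r .$$

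Let $D(\lambda)=\sum_je^{ijL\lambda}$, so that $\int|D|^2d\mu\le n$. Then

$$K_r=\int|D(\lambda_1+\dots+\lambda_r)|^2\,\Big|\sum_t\nu_t\prod_{i=1}^r\hat c_t(\lambda_i)\Big|^2\prod_{i=1}^r\frac{\mu(d\lambda_i)}{f(\lambda_i)}.$$

For odd $r\le P$, the trigonometric polynomial in the second factor vanishes at the origin. Its squared modulus is thus at most $C\sum_i\lambda_i^2$. Since $\lambda^2/f(\lambda)$ is bounded, integrating the $i$th term first over $\lambda_i$ gives $K_r\le Cn$.

For $r>P$, put $g_t=|\hat c_t|^2/f$. Then $\int g_t\,d\mu\le\delta^2$ and $g_t\in L^{P/(P-1)}$. By Young's inequality, the $P$-fold convolution of $g_t$ is bounded. So its $r$-fold convolution is at most $C\delta^{2r}$.

Hence $K_r\le Cn\delta^{2r}$ for every odd $r\ge3$. Summing the series proves the lemma. □

*Step 1: the patterns.* Take $a$ from (A.2). Let $c_0$ spread the mass $y_0$ evenly over an interval. By dominated convergence, $\|c_0\|_f\le\delta$ if the interval is long. Put $v=a-c_0$ and $\nu_0=1$. Since $\hat v(0)=0$, the function $|\hat v|^2/f$ is continuous.

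Let $m=(P-1)/2$. For large $K$, solve the Vandermonde system

$$\sum_{t=1}^mu_t(tK)^r=-y_0^r,\qquad r=3,5,\dots,P.$$

Its solution is $O(K^{-3})$. Set $\nu_t=|u_t|$ and $y_t=tK\operatorname{sign}u_t$.

The Fourier coefficients of $1/f$ tend to zero. We can therefore spread $y_t$ evenly over $O(K^2/\delta^2)$ widely separated points to obtain $c_t$ with $\|c_t\|_f\le\delta$. Fix $K$ so large that

$$\sum_{t\ge1}\nu_t|\operatorname{supp}c_t|\le\delta,\qquad\bar y:=\sum_{t\ge0}\nu_ty_t\ge(1-\delta)y_0.$$

Translate the patterns to positive indices, and choose $L$ so large that they lie in $\{1,\dots,L\}$. Write $a_j$, $v_j$, $c_{tj}$ for their translates by $jL$, where $0\le j<N=\lfloor n/L\rfloor$. For large $L$, (A.3) permits the representation

$$U=s\sum_jh_jv_j+\sqrt\delta\,\tilde U+U^\circ,\qquad s=\frac{\sqrt{1-\delta}}{1+2\delta}.$$

Here the $h_j$ are standard normal, $\tilde U$ has the law of $U$, $U^\circ$ is centered Gaussian, and all are independent.

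*Step 2: the outliers.* Put

$$\varepsilon=\frac{(1-\delta)k}{N|B|},\qquad x^2=2(1-10\delta)\log\frac n{k^2},\qquad\beta=\frac{2sx\varepsilon\bar y}L.$$

Then $\beta\ge\{1-O(\delta)\}b_n$. Let $g_\pm$ be the uniform densities on $[\pm x-1,\pm x+1]$. For large $n$ we have $\varepsilon g_-\le\varphi$.

Given $h_j$, let $\xi_{0j}$ be Bernoulli with probability $\varepsilon g_-(h_j)/\varphi(h_j)$. Its unconditional mean is $\varepsilon$. For $t\ge1$, let the $\xi_{tj}$ be independent Bernoulli$(\varepsilon\nu_t)$ variables. Define

$$A=2sx\sum_j\Big(\xi_{0j}a_j+\sum_{t\ge1}\xi_{tj}c_{tj}\Big).$$

The number of nonzero entries of $A$ is a sum of bounded independent variables, with mean at most $(1-\delta^2)k$. It exceeds $k$ with probability $o(1)$.

With $\theta=-\beta$, the observations are

$$Y=s\sum_j\tilde h_jv_j+(V-\beta\mathbf 1)+U^\circ,$$

where

$$\tilde h_j=h_j+2x\xi_{0j},\qquad V=\sqrt\delta\,\tilde U+2sx\sum_{t\ge0,\,j}\xi_{tj}c_{tj}.$$

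The vector $-Y$ is a contaminated sample with $\theta=\beta$. By Lemma A-1, it suffices to show that $\mathrm{TV}(Y,-Y)\to0$.

*Step 3: $\tilde h$ is nearly standard normal and nearly independent of $V$.* Let

$$p_j=P(\xi_{0j}=1\mid V,\tilde h_0,\dots,\tilde h_{j-1}).$$

Given the same variables, the density of $\tilde h_j$ is

$$\varphi+p_j(g_+-\varphi)-\frac{(1-p_j)\varepsilon}{1-\varepsilon}(g_--\varphi).$$

Its chi-squared divergence from $\varphi$ is at most $C(p_j^2+\varepsilon^2)e^{(x+1)^2/2}$.

To bound $Ep_j^2$, condition also on all the other $\xi$ variables, which can only increase this second moment. The posterior probability becomes $\varepsilon\Lambda/(1-\varepsilon+\varepsilon\Lambda)$, where $\Lambda$ is the likelihood ratio for the shift $2sxc_{0j}$ of $\sqrt\delta\,\tilde U$. Under the unshifted law, $E\Lambda^2\le e^{4\delta x^2}$. Thus $Ep_j^2\le2\varepsilon^2e^{4\delta x^2}$.

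Let $h^\circ$ be standard normal and independent of everything else. By the chain rule, the Kullback–Leibler divergence of $(\tilde h,V)$ from $(h^\circ,V)$ is at most

$$C\,\frac{k^2}n\exp\{(x+1)^2/2+4\delta x^2\}.$$

This tends to zero, because $(1+8\delta)(1-10\delta)<1$.

*Step 4: $V-\beta\mathbf 1$ is nearly symmetric.* The sequence $e=\sum_t\nu_tc_t-(\bar y/L)1_{\{1,\dots,L\}}$ sums to zero, so $|\hat e|^2/f$ is bounded. Apart from fewer than $L$ final entries, $EV-\beta\mathbf 1$ equals $2sx\varepsilon\sum_jS^{jL}e$. Hence

$$\|EV-\beta\mathbf 1\|_f\le Cx\varepsilon\sqrt n\to0 .$$

Because $V$ contains the independent Gaussian term $\sqrt\delta\,\tilde U$, this shift is negligible in total variation.

Replacing the Bernoulli variables in $V$ by Poisson variables costs at most $Cn\varepsilon^2=o(1)$. Lemma A-3, with $z=2sx/\sqrt\delta$, then gives

$$\mathrm{TV}(V-EV,\ EV-V)\le C\frac k{\sqrt n}e^{2\delta x^2}+o(1)\le C(k^2/n)^{1/2-4\delta}+o(1)\to0.$$

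Since $h^\circ$ and $U^\circ$ are symmetric, Steps 3 and 4 imply $\mathrm{TV}(Y,-Y)\to0$. Let $\delta\to0$. □

### Lower Bound in Theorem 4

Let $x^2=2(1-\delta)\log(n/k)$. We begin with an observation in a fixed dimension. Let $D$ take boundedly many nonzero values, each of length $x$ and each with probability $O(k/n)$, and let $D=0$ otherwise. Then, for large $n$, $D-ED$ is dominated by a standard normal vector.

To see this, note that $|ED|\le1$ eventually. For each nonzero value $z$, spread the mass $P(D=z)$ uniformly over the unit ball centered at $z-ED$. The sum of these densities lies below the normal density, since $k/n=o(e^{-(x+2)^2/2})$. What remains of the normal law has barycenter $-ED$. Thus $D-ED$ has the law of a conditional expectation of the normal vector, and Jensen's inequality applies.

Choose a trigonometric polynomial between $1/f$ and $(1+\delta)/f$, and let $g$ be its degree. Divide $\{1,\dots,n\}$ into blocks of length $L$, separated by gaps of length $g$, with a remainder of bounded length. Vectors $z_b$ supported on distinct blocks satisfy

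$$\Big\|\sum_bz_b\Big\|_f^2\le(1+\delta)\sum_b\|z_b\|_f^2 .$$

Apply (A.3) to $f$-orthonormal bases of the blocks. This gives a decomposition into independent centered Gaussian vectors,

$$U=s\sum_bG_b+\kappa\zeta+U^\circ,\qquad s^2=\frac{1-\delta}{1+\delta},\qquad\kappa^2=\delta\min f .$$

Here $G_b$ is standard normal for the $f$-inner product on block $b$, and $\zeta\sim N(0,I_n)$.

Take $a$ from (A.2), and put $\varepsilon=2(1-\delta)k/(n|B|)$ and $\beta=sx\varepsilon y_0$. Independently across blocks, let $D_b$ equal each translate of $xa$ contained in block $b$ with probability $\varepsilon$, and let it be zero otherwise.

The vector $s\sum ED_b$ equals $\beta$ at all but $C_1(n/L+L)$ indices. At those indices it differs from $\beta$ by at most $C_1x\varepsilon$. The constant $C_1$ does not depend on $L$. At each exceptional index $i$, take an independent variable $Z_i\in\{0,\pm x\}$ such that $\kappa EZ_i$ makes up the difference and $P(Z_i\ne0)\le C_1\varepsilon/\kappa$. Put $Z_i=0$ elsewhere.

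Then $X=s\sum D_b+\kappa Z$ has mean $\beta\mathbf 1$. Domination is preserved under sums of independent vectors, and under the addition of an independent centered vector to the dominating side. So $\eta=X-\beta\mathbf 1$ is dominated by $U$. By symmetry, so is $-\eta$.

For $L$ fixed and sufficiently large, the expected number of nonzero entries of $X$ is eventually at most $(2-\delta)k$. By Chebyshev's inequality, this number is at most $2k$ with probability tending to one. Apply Lemma A-1 with $V=-\eta$ and $V^*=\eta$. It gives $\bar R_{n,k}\ge\{1-o(1)\}\beta^2$, where

$$\beta\ge\{1-O(\delta)\}\,2\gamma\frac kn\sqrt{2\log\frac nk}.$$

Let $\delta\to0$. □

### Proof of Theorem 2

*Lower bounds.* We always have $R_{n,k}\ge\sigma_n^2$. In Theorem 1, take $E=\{|\lambda|\le\pi k/(8n)\}$. The integral there is of order $1$ for $\alpha<1/2$, of order $\log(n/k)$ for $\alpha=1/2$, and of order $(k/n)^{1-2\alpha}$ for $\alpha>1/2$. This gives every lower bound except for the logarithm when $0<\alpha<1/2$.

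In that case, suppose that the ratio of $\sqrt{R_{n,k}}$ to $(k/n)\{\log(e+n/k^2)\}^{1/2}$ tends to zero along a sequence. Theorem 1 forces $n/k^2\to\infty$. The bound $R_{n,k}\ge\sigma_n^2$ then forces $k\to\infty$. Since $\gamma>0$, this contradicts the lower bound in Theorem 3(b).

*Upper bounds.* Let $\alpha\le0$. For a unit vector $z$ we have $|\hat z|^2\le n$. Splitting $\int|\hat z|^2f\,d\mu$ at $|\lambda|=1/n$ gives $\|\Sigma\|\le Cn^{-2\alpha}$. Lemma A-2 now gives the result.

Let $0<\alpha<1/2$. If $k\le\sqrt n$ and $n$ is large, use (A.9) with a fixed $\delta$. Otherwise use Lemma A-2 and $\|\Sigma\|\le\sup f$.

For $\alpha\ge1/2$, use the upper bound in Theorem 1. □

### Proof of (4)

The Fourier coefficients of $1/f$ satisfy

$$q_0=\frac{\Gamma(1-2\alpha)}{\Gamma(1-\alpha)^2},\qquad\frac{q_j}{q_{j-1}}=\frac{j-1+\alpha}{j-\alpha}\quad(j\ge1).$$

They are convex and decrease to zero. Hence $q_j/q_0$ is a mixture of the sequences $(1-|j|/m)_+$. Each such sequence gives the probability that two points at distance $j$ share a cell in a uniformly translated partition of $\mathbb Z$ into intervals of length $m$. For $a$ supported on $B$, it follows that

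$$\|a\|_f^2=q_0\,E\sum_{\text{cells}}\Big(\sum_{i\in\text{cell}}a_i\Big)^2\ge\frac{q_0}{|B|}\Big(\sum_ia_i\Big)^2 .$$

Thus $v(B)\le|B|/q_0$, and $\gamma^2=1/q_0$. Finally, $\mathrm{Var}(U_0)=\Gamma(1+2\alpha)/\Gamma(1+\alpha)^2$, and the reflection formula gives (4). □
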